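\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Half the Pairs Fix the Relative Frames of Many Views, and Fewer Do Not}\\[2pt]
\large An Exact Budget and a Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ views share a $k$-dimensional representation up to one orthogonal map each. Li's gauge ledger fixes their relative frames with paired samples of rank $k$ on every edge of a spanning tree, which costs $k(M-1)$ pairs. We determine how far this cost can be lowered. For all $k\ge2$ and $M\ge2$, the least number of generic pairs that fixes the relative frames, reflections included, is exactly $\lceil kM/2\rceil$. The first $k$ rounds of a round-robin tournament attain it, and for $M>k$ no two views share more than one pair. The saving survives noise. In the Gaussian model with noise level $\sigma$, a budget of $(1+\eps)kM/2$ pairs gives operator-norm error $C(\eps)\sigma$ with probability tending to one as $k$ grows, where $C(\eps)$ depends on neither $k$ nor $M$. The surplus is necessary: on that budget every design and every estimator has error at least of order $\min\{1,\sigma/\sqrt\eps\}$. These results concern information; our estimator does not run in polynomial time.
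\end{abstract}

\section{Introduction}

Take three encoders that agree up to orthogonal maps of $\R^k$, with $k$ even, and give each two of them $k/2$ paired samples. No two can be aligned from their own data, since each edge of the triangle keeps a full $O(k/2)$ gauge. The three together can be aligned. Any two samples are seen by a common view, so the whole Gram matrix is known, and each view sees a basis. A cycle has removed a gauge that none of its edges could remove.

The effect grows with the number of views, although the Gram matrix is then only partly known. For ten views in dimension $384$, a spanning tree of full-rank edges uses $3456$ pairs. We show that $1920$ suffice, with at most $43$ between any two views, and that $1919$ never do.

The count matters because a representation theorem such as that of Balestriero and LeCun \cite{bl} leaves one unknown rotation per modality. Li \cite{li} asks which resources remove this gauge. Theorem~2 of \cite{li} treats one edge: pairs of rank $r<k$ leave $O(k-r)$, rank $k$ leaves nothing, and $m\ge c_0k$ noisy pairs give error $O_P(\sigma\sqrt{k/m})$ when the constant $c_0$ is large. Many views are then handled by composing along a spanning tree. Rank $k$ is necessary for an isolated edge. We show that in a well-chosen graph it is needed only at each \emph{view}, and that every pair counts in full at both of its ends.

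There are three results, each proved in full.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\small
\textbf{C1 (exact budget).} The minimum number of pairs is $\lceil kM/2\rceil$. With $m$ pairs between every two views, the relative frames are determined if and only if $m(M-1)\ge k$.\\
\textbf{C2 (stability).} Any fixed proportional surplus over the minimum gives operator-norm error $O(\sigma)$, with a constant independent of the dimension and the number of views.\\
\textbf{C3 (lower bound).} With surplus $\eps$ that constant is at least of order $\eps^{-1/2}$. A vanishing surplus cannot give a dimension-free constant.
\end{minipage}}
\end{center}

The closest earlier work is by Sarlette and Lageman \cite{sl}. They study our noiseless equations on $SO(k)$ as a synchronization problem, characterize local uniqueness, and give a sufficient test for generic uniqueness on $SO(3)$. The same equations describe body--pin frameworks on a sphere. Through the correspondence between sphere and plane, Jord\'an's theorem on planar zeolites \cite{jordan} gives the budget in C1 for $k=3$ and even $M$. Jackson, Jord\'an and Vill\'anyi \cite{jjv} study the next dimension, which corresponds to $k=4$. In patch registration, Chaudhury, Khoo and Singer \cite{cks} prove recovery and stability under affine rigidity. The analogous linear condition here forces $k(M-1)$ pairs (Section~\ref{sec:changes}). Kohli, Mishne and Cloninger \cite{kmc} give tests for non-degeneracy and conditions for uniqueness of a given instance. Recent work on representations aligns many views jointly, from fully matched samples \cite{achara} or from all pairwise overlaps \cite{zdk}. To our knowledge, neither the exact budget in general dimension nor a dimension-free error bound near that budget was known.

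We take three questions in turn. \textbf{(Q1) How many pairs fix the frames?} (Section~\ref{sec:q1}.) \textbf{(Q2) Does the saving survive noise?} (Section~\ref{sec:q2}.) \textbf{(Q3) Can the surplus be removed?} (Section~\ref{sec:q3}.) Section~\ref{sec:changes} updates the ledger. The longer proofs are in Appendix~\ref{app}.

\section{Question 1: How many pairs fix the frames?}\label{sec:q1}

This section gives a design that meets the elementary lower bound for every $k\ge2$ and every $M\ge2$.

\paragraph{Notation.}
View $v\in\{1,\dots,M\}$ has an unknown frame $Q_v\in O(k)$. A \emph{design} is a loopless multigraph $G$ on the views, and $|G|$ is its number of edges. Each edge $e=uv$ is one pair: it has its own unknown latent vector $x_e\in\R^k$, and we observe $Q_ux_e$ and $Q_vx_e$. Other frames $Q'_v$ explain the same data exactly when the matrices $R_v=Q_v'^\top Q_v$ satisfy
\begin{equation}\label{eq:main}
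R_ux_e=R_vx_e\qquad\text{for every edge }e=uv.
\end{equation}
We say that $G$ \emph{identifies} in dimension $k$ if, for Lebesgue-almost every $x=(x_e)$, every solution of \eqref{eq:main} in $O(k)^M$ has $R_1=\dots=R_M$. Only the global $O(k)$ is then left. For matrices, $\|\cdot\|$ is the operator norm and $s_j$ is the $j$-th largest singular value.

\subsection{A round-robin design}
Put $n=M-1$ and relabel the views by $\Z_n\cup\{\infty\}$. In round $j\ge0$, join $a\in\Z_n$ to $j-a$ if $2a\ne j$ in $\Z_n$, and to $\infty$ otherwise. Call this set of edges $P_j$, and let
\[
G_t=P_0+\dots+P_{t-1},
\]
keeping repeated edges. Each $a\in\Z_n$ has degree one in each round. So does $\infty$ when $n$ is odd. When $n$ is even, $\infty$ has degree two in even rounds and zero in odd rounds. Hence $|G_t|=\lceil tM/2\rceil$. Any $n$ consecutive rounds form the complete graph $K_M$.

\begin{theorem}[Exact budget]\label{thm:exact}
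Let $k\ge2$ and $M\ge2$. The design $G_k$, which has $\lceil kM/2\rceil$ pairs, identifies in dimension $k$. For a design with fewer pairs, \eqref{eq:main} has a nonconstant solution for every $x$. The design with $m$ pairs between every two views identifies if and only if $m(M-1)\ge k$.
\end{theorem}

In words: a view must take part in $k$ pairs, and under this schedule nothing more is required. The proof adds one latent dimension per round, using the following property of the schedule.

\begin{lemma}[Cuts]\label{lem:cut}
Let $t\ge1$. Partition the views into $p\ge2$ parts so that no edge of $P_t$ joins different parts. Then at least $t(p-1)+1$ edges of $G_t$ join different parts.
\end{lemma}

The count is carried out in Appendix~\ref{app:cut}. We use it in linear form.

\begin{lemma}[One new coordinate]\label{lem:tree}
Let $t\ge1$. For almost every $x\in(\R^t)^{G_t}$ and every edge $f\in G_t$, the following holds. If vectors $\beta_v\in\R^t$ satisfy $\beta_u=\beta_v$ for $uv\in P_t$ and $\langle\beta_u-\beta_v,x_e\rangle=0$ for $e=uv\in G_t-f$, then all $\beta_v$ are equal.
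\end{lemma}
\begin{proof}
A multigraph has $t$ edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $t(p-1)$ crossing edges \cite{nw,tutte}. By Lemma~\ref{lem:cut}, this applies to $G_t-f$ with the components of $P_t$ contracted. Put the $i$-th coordinate vector on the $i$-th tree. The equations then make each coordinate of $\beta$ constant. The conclusion is a rank condition, so it passes from this one $x$ to almost every $x$.
\end{proof}

\subsection{From local to global uniqueness}
A rank computation rules out continuous gauges. To rule out isolated second solutions too, we adapt Connelly's stress argument \cite{connelly}. Orient the edges arbitrarily. Let $\mathfrak A$ be the space of tuples $(A_v)$ of skew-symmetric $k\times k$ matrices with $A_1=0$, and define
\[
\cR_x:\mathfrak A\to(\R^k)^G,\qquad \cR_x(A)=\bigl((A_u-A_v)x_e\bigr)_{e=uv}.
\]
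A \emph{stress} at $x$ is a vector $\omega=(\omega_e)$ orthogonal to the image of $\cR_x$. Call $x$ a \emph{certificate} if
\begin{itemize}
\item[(a)] $\cR_x$ is injective, and
\item[(b)] whenever vectors $w_v\in\R^k$ satisfy $\langle w_u-w_v,\omega_e\rangle=0$ for every edge $e=uv$ and every stress $\omega$, they are all equal.
\end{itemize}

\begin{lemma}[Certificates]\label{lem:cert}
If $G$ has one certificate, then certificates form an open set of full measure, and $G$ identifies.
\end{lemma}
\begin{proof}
Condition (a) is Zariski open. Where it holds, the projection onto the stresses is a rational function of $x$, so (b) is a rank condition on a matrix of rational functions. This gives the first claim.

The set of $x$ for which \eqref{eq:main} has a nonconstant solution with $R_1=I$ is semialgebraic. Suppose it has positive measure. By semialgebraic choice and generic smoothness \cite{bcr}, such a solution $R(x)$ can be chosen to be $C^1$ on a nonempty open set of certificates. Put $y_e(x)=R_u(x)x_e=R_v(x)x_e$, and let a dot denote the derivative in a direction $\dot x$.

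If $\dot y=0$, then $\dot x_e=-A_ux_e=-A_vx_e$ with $A_v=R_v^\top\dot R_v$. By (a), $A=0$, so $\dot x=0$. Thus $x\mapsto y(x)$ is a local diffeomorphism, and we can fix $x$ so that $y=y(x)$ is also a certificate. Differentiating \eqref{eq:main} gives
\[
\bigl((R_u-R_v)\dot x_e\bigr)_e=-\cR_y(B),\qquad B_v=\dot R_vR_v^\top .
\]
Since $\dot x$ is arbitrary, $(R_u-R_v)^\top\omega_e=0$ for every edge and every stress $\omega$ at $y$. By (b), applied to each column of the $R_v$, all $R_v$ are equal. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If a view lies in fewer than $k$ pairs, some reflection fixes all its latent vectors. Taking this reflection at that view and $I$ elsewhere solves \eqref{eq:main}. This proves both necessity statements. Also $mK_M=G_{m(M-1)}$ contains $G_k$ when $m(M-1)\ge k$. It remains to find a certificate for $G_t$ in dimension $t$, for each $t\ge2$.

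The graph $G_2$ is $2$-regular, and it is connected by Lemma~\ref{lem:cut} with $t=1$. Orient this cycle cyclically and take any unit vectors $x_e\in\R^2$. Condition (a) holds because a nonzero skew $2\times2$ matrix is invertible. Putting $x_e$ on one edge $e$ and zero elsewhere gives a stress. So does turning every $x_e$ by $\pi/2$, since the resulting sum telescopes around the cycle. These stresses span $\R^2$ on each edge, which gives (b).

Now let $x$ be a certificate for $G_t$ that also satisfies Lemma~\ref{lem:tree}. In $\R^{t+1}$, put $(x_e,0)$ on $G_t$ and $(0,1)$ on $P_t$. Write
\[
A_v=\begin{pmatrix}A_v'&\beta_v\\-\beta_v^\top&0\end{pmatrix}.
\]
The component of $\cR(A)$ at $e=uv$ is
\[
\bigl((A'_u-A'_v)x_e,\ -\langle\beta_u-\beta_v,x_e\rangle\bigr)\ \text{ on }G_t,
\qquad(\beta_u-\beta_v,\ 0)\ \text{ on }P_t .
\]
Fix $f\in G_t$. By induction and Lemma~\ref{lem:tree}, $\cR$ is injective even after the last coordinate of its $f$-component is deleted. This proves (a). It also shows that the deleted coordinate is a linear combination of the others, so some stress has last coordinate $1$ at $f$.

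Let $(w_v)$ be as in (b). Every stress at $x$, padded with zeros, is still a stress. By induction, the first $t$ coordinates of $w_v$ do not depend on $v$. The stress just found then makes the last coordinate agree at the two ends of $f$. Since $f$ was arbitrary and $G_t$ is connected, (b) follows.
\end{proof}

\section{Question 2: Does the saving survive noise?}\label{sec:q2}

Generic uniqueness says nothing about conditioning. As $k$ grows, a distant set of frames might fit the data almost exactly. This section shows that an arbitrarily small proportional surplus is enough for stable recovery.

We use the Gaussian case of the noise model in \cite[Theorem~2]{li}, rescaled by $k^{-1/2}$. A pair oriented from $u$ to $v$ is
\begin{equation}\label{eq:noise}
\xi_e=Q_ux_e,\qquad \eta_e=Q_vx_e+\sigma\zeta_e,\qquad x_e,\zeta_e\sim N(0,I_k/k),
\end{equation}
with all $x_e,\zeta_e$ independent and $\sigma>0$ known. The orientation does not matter: comparing covariances shows that $(\eta_e/\sqrt{1+\sigma^2},\sqrt{1+\sigma^2}\,\xi_e)$ is a pair oriented from $v$ to $u$. Estimators may be randomized. Their error is
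\[
\err=\max_{u,v}\|\hat Q_u\hat Q_v^\top-Q_uQ_v^\top\|.
\]

\begin{theorem}[Stability]\label{thm:stable}
For $M\ge2$ and $0<\eps\le1$ there is a constant $C=C(M,\eps)$ with the following property. Suppose that every two views share at least $(1+\eps)k/(M-1)$ pairs. Then for every $k$ and $\sigma$ there is an estimator such that, for all frames,
\[
\Pr(\err>C\sigma)\le Ce^{-k/C}.
\]
\end{theorem}

In words: the error has the order that Procrustes attains with $c_0k$ pairs on an edge, although an edge now sees only about a $1/(M-1)$ fraction of the dimensions.

The proof is in Appendix~\ref{app:stable}. It avoids estimating the least singular value of $\cR_x$ at random $x$ and bounds the product of all singular values instead. With B\'ezout's theorem, this shows that only $e^{O(k^2)}$ candidates fit the data at resolution $\sigma$, however small $\sigma$ is. One part of the surplus discards every candidate whose error has many large singular values. The rest repairs the remaining low-rank error.

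The dependence of the constant on $M$ can be removed by the choice of design.

\begin{corollary}\label{cor:many}
For $0<\eps\le1$ there is $C=C(\eps)$ such that, for all $M\ge2$ and $k\ge C$, some design with at most $(1+\eps)kM/2$ pairs admits, for every $\sigma$, an estimator with $\Pr(\err>C\sigma)\le CMe^{-k/C}$ for all frames.
\end{corollary}
\begin{proof}
Let $L=\lceil3/\eps\rceil$. Split views $2,\dots,M$ into $\lceil(M-1)/L\rceil$ groups of size at most $L$. Join view $1$ to each group. For a group of size $\ell$, put $\lceil(1+\eps/4)k/\ell\rceil$ pairs between every two of these $\ell+1$ views. For large $k$ the group costs at most $(1+\eps/3)k(\ell+1)/2$ pairs. The numbers $\ell+1$ sum to at most $(1+\eps/3)M$, and $(1+\eps/3)^2\le1+\eps$. Apply Theorem~\ref{thm:stable} to each group and compose through view $1$.
\end{proof}

\section{Question 3: Can the surplus be removed?}\label{sec:q3}

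It cannot. The following bound holds for every design, including designs chosen with knowledge of $\sigma$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $M\ge2$, $\sigma>0$, a design $G$ and an estimator in model \eqref{eq:noise}.
\begin{itemize}
\item[(i)] If $|G|<kM/2$, there are frames for which $\Pr(\err\ge1)\ge1/2$.
\item[(ii)] Let $0<\eps\le1$ and $k\ge k_0(\eps)$. If $|G|\le(1+\eps)kM/2$, there are frames for which
\[
\Pr\Bigl(\err\ge\tfrac1{160}\min\{1,\sigma/\sqrt\eps\}\Bigr)\ge\tfrac12 .
\]
\end{itemize}
\end{theorem}

In words: a view with barely more than $k$ pairs has about $\eps k$ directions that its samples hardly excite, and a rotation of these directions hides in the noise. The proof is in Appendix~\ref{app:lower}.

Fix $M$ and let $k\to\infty$. Theorems~\ref{thm:stable} and~\ref{thm:lower} together say that a budget of $N_k$ pairs permits error $C\sigma$ with high probability, for one constant $C$ and all $\sigma$, if and only if
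\[
\liminf_{k\to\infty}\frac{N_k}{kM}>\frac12 .
\]

\section{What changes for the gauge ledger}\label{sec:changes}

Table~\ref{tab} refines the paired-samples row of the ledger in \cite{li}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Design & Pairs & Relative gauge & Error under noise\\
\midrule
Any & fewer than $kM/2$ & remains & at least $1$\\
Round robin $G_k$ & $\lceil kM/2\rceil$ & fixed & no dimension-free $O(\sigma)$\\
Corollary~\ref{cor:many} & $(1+\eps)kM/2$ & fixed & $O_\eps(\sigma)$\\
Spanning tree \cite{li} & $k(M-1)$ & fixed & not analyzed there\\
Spanning tree \cite{li} & $c_0k(M-1)$ & fixed & $O_P(\sigma)$ per edge\\
\bottomrule
\end{tabular}
\caption{What a budget of pairs buys. Every row leaves the global $O(k)$.}\label{tab}
\end{table}

\textbf{Where the saving comes from.} It comes from the orthogonality of each frame. A linear relaxation looks for vectors $w_v$ with $\langle w_u,Q_ux_e\rangle=\langle w_v,Q_vx_e\rangle$ on all edges. These are $|G|$ equations in $kM$ unknowns. When $|G|<k(M-1)$ their solution space has dimension greater than $k$, and any $k$ orthonormal solutions have zero loss. The relaxed problem then has a Stiefel manifold of minimizers, like the same-state objective in \cite{li}. So the tree budget is optimal for this relaxation, and Theorem~\ref{thm:exact} measures what the relaxation gives away.

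\textbf{Scope.} As in the pairing section of \cite{li}, the views are assumed to agree up to orthogonal maps. We prove nothing about whether trained encoders do. Each latent sample is seen by exactly two views, and the design is fixed in advance. The noise results are for Gaussian data.

\textbf{Open questions.} The estimator searches a net of exponential size, and we do not know whether the threshold can be approached in polynomial time. Our upper constant is far larger than $\eps^{-1/2}$, so the true dependence on $\eps$ is undetermined.

\textbf{Sources.} The schedule is the classical circle construction for even $M$ and Walecki's construction for odd $M$ \cite{lucas}. Placing coordinate vectors on disjoint spanning trees is standard in rigidity theory \cite{whiteley}. Lemma~\ref{lem:cert} follows the method of \cite{connelly}, and we claim no novelty for it or for the reflection bound. The averaging in Lemma~\ref{lem:jac} is the familiar way to bound a Mahler measure from below. The final repair is a randomized range finder \cite{hmt}, applied to a normal matrix.

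\appendix
\section{Proofs}\label{app}

\subsection{Cuts of the schedule (Lemma~\ref{lem:cut})}\label{app:cut}
Call a nonempty set $S\subseteq\Z_n$ \emph{closed} if no edge of $P_t$ leaves it. Then $S=t-S$ and $|S|$ is even. Since $t-s-a\in S$ exactly when $a+s\in S$, the number of edges of $P_{t-s}$ leaving $S$ is
\begin{equation}\label{eq:ds}
d_s(S)=\#\{a\in S:a+s\notin S\}+\#\{a\in S:2a=t-s\}.
\end{equation}
This number is even, because $|S|$ is even and each vertex of $S$ has degree one in $P_{t-s}$. Write $t=qn+r$ with $0\le r<n$.

\emph{Claim: if $S\ne\Z_n$ is closed, then $\sum_{s=1}^rd_s(S)\ge2r$.}
The translations preserving $S$ form a subgroup $g\Z_n$, where $g\ge2$ divides $n$. Let $h=n/g$ be its order. Then $S$ is a union of $\ell$ cosets, with $1\le\ell\le g-1$. If $g\nmid s$, then $d_s(S)$ is positive, hence at least $2$. It therefore suffices to show that each complete block $ig<s\le(i+1)g$ inside $[1,r]$ contributes at least $2g$. If $h=1$ there is no such block.

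Over a block, the first terms of \eqref{eq:ds} sum to $h\ell(g-\ell)$. This is at least $2g$ if $h\ge4$. It is at least $2g$ if $h=3$, since then $\ell$ is even and $g\ge3$. It is also at least $2g$ if $h=2$ and $2\le\ell\le g-2$.

There remains $h=2$ with $\ell\in\{1,g-1\}$. The only possible block is $1\le s\le g$, and its first terms sum to $2g-2$. By parity, we need just one nonzero second term. If $\ell=1$, then $S=\{a,a+g\}$ is an edge of $P_t$, so $2a=t-g$ and $s=g$ works. If $\ell=g-1\ge2$, the missing coset is invariant under $a\mapsto t-a$, so its elements satisfy $2a\equiv t\pmod g$. Choose $s\in\{1,2\}$ with $t-s$ even. Since $g\ge3$, the element $a=(t-s)/2$ is not in the missing coset, so this $s$ works. The claim follows.

Now let the parts be $S_0\ni\infty$ and $S_1,\dots,S_{p-1}$. The latter are closed. The graph $G_t$ consists of $q$ copies of $K_M$ and the rounds $P_{t-1},\dots,P_{t-r}$. Put $z=|S_0|$. Each closed part has at least two vertices, so the number of crossing edges in one copy of $K_M$ is at least
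\[
z(M-z)+(M-z)(p-2)=n(p-1)+(z-1)(M-z-p+1)\ge n(p-1)+z-1 .
\]
If $r=0$, then $q\ge1$ and $P_t$ joins $0$ to $\infty$. So $z\ge2$, and we are done.

If $r\ge1$, it suffices to find more than $r(p-1)$ crossing edges in the last $r$ rounds. Note that $\Z_n$ is closed only when $n$ is even and $t$ is odd, and then $r$ is odd. If $S_1=\Z_n$, then $p=2$ and these rounds have $r+1$ edges at $\infty$, as required. Otherwise the claim gives at least $2r$ edges leaving each of $S_1,\dots,S_{p-1}$. At least one edge leaves $S_0$: its complement $U$ is closed, and $d_1(U)>0$ by the first term of \eqref{eq:ds} if $U\ne\Z_n$ and by the second if $U=\Z_n$. Each crossing edge leaves two parts, so there are at least $r(p-1)+\frac12$ of them. \qed

\subsection{Stability (Theorem~\ref{thm:stable})}\label{app:stable}
Constants $c,C,C_1,\dots$ are positive and depend only on $M$ and $\eps$. By enlarging the final constant, we may assume that $k$ is large and $\sigma\le1$. We call an event \emph{likely} if it fails with probability at most $Ce^{-ck}$. We use the standard fact that the singular values of an $i\times j$ standard Gaussian matrix, $i\le j$, lie within $\sqrt i+s$ of $\sqrt j$ with probability at least $1-2e^{-s^2/2}$ \cite{ds}.

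\paragraph{Reductions.}
Let $q=\lceil16/\eps\rceil$, $D=q(M-1)$ and $b=\lceil k/D\rceil$. For large $k$, every two views share at least $(q+8)b$ pairs. The law of the data depends only on the relative frames, so take $Q_1=I$. Orient all pairs at view $1$ away from it. It suffices to estimate each $Q_v$ within $C\sigma$ by any matrix, since rounding to a nearest orthogonal matrix at most doubles the error.

We may assume $k=Db$. Otherwise, append $Db-k$ simulated coordinates to every pair, drawn from \eqref{eq:noise} with identity frames, and rescale. This gives the model in dimension $Db$ with frames $Q_v\oplus I$. We may also assume that $Q$ is Haar distributed on
\[
\mathcal M=\{R\in O(k)^M:R_1=I\},\qquad \nu:=\dim\mathcal M=(M-1)\tbinom k2,
\]
because the estimator can rotate each view $v\ge2$ at random and undo this at the end. The vectors $\xi_e$ are independent $N(0,I_k/k)$ vectors, independent of $Q$.

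Let $T$ be the star centered at view $1$, and let $H=G_D+T=qK_M+T$. The \emph{core} consists of $b$ pairs for each edge of $H$, so it has $N=|H|b$ pairs, and $ck\le N\le Ck$. Between view $1$ and each other view we reserve three more batches, of sizes $b$, $2b$ and $4b$.

\paragraph{Step 1: one well-conditioned core.}
Give $\mathfrak A$ and $\mathcal M$ the Frobenius metric. We write the latent vectors of the core as one $k\times b$ matrix for each edge of $H$.

\begin{lemma}\label{lem:point}
There are unit vectors $z_e\in\R^D$, $e\in H$, such that at $x^0=(z_e\otimes I_b)_{e\in H}$ all $\nu$ singular values of $\cR_{x^0}$ are at least $c$, for every $b$.
\end{lemma}
\begin{proof}
We first show, for each $t\ge1$, that almost every $z\in(\R^t)^{G_t+T}$ has the following property. If $t\times t$ matrices $B_v$, not necessarily skew, satisfy $B_1=0$ and
\[
(B_u-B_v)z_e=(B_u-B_v)^\top z_e=0\qquad(e=uv\in G_t+T),
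\]
then they all vanish. This is a rank condition, so one example suffices. For $t=1$ take all $z_e=1$. For the step, take $z$ with this property that also satisfies Lemma~\ref{lem:tree}. Put $(z_e,0)$ on $G_t$, $(0,1)$ on $P_t$, and $(z_e,1)$ on $T$. Write $B_v=\bigl(\begin{smallmatrix}B_v'&\beta_v\\ \gamma_v^\top&\alpha_v\end{smallmatrix}\bigr)$. By Lemma~\ref{lem:tree}, the equations on $G_t$ and $P_t$ give $\beta=\gamma=0$. The last coordinate of the equations on $T$ then gives $\alpha=0$. The first $t$ coordinates on $G_t+T$ give $B'=0$ by induction.

Take $t=D$ and normalize the $z_e$. By finite dimensionality, all tuples $B$ with $B_1=0$ satisfy
\[
\sum_{e=uv\in H}\bigl(|(B_u-B_v)z_e|^2+|(B_u-B_v)^\top z_e|^2\bigr)\ge2c^2\sum_v\|B_v\|_F^2 .
\]
For $A\in\mathfrak A$, write $A_v=\sum_{i,j\le b}B_v^{ij}\otimes E_{ij}$ with matrix units $E_{ij}$. Then $(B_v^{ij})^\top=-B_v^{ji}$. Summing the inequality over all $B^{ij}$ gives $2|\cR_{x^0}(A)|^2\ge2c^2\sum_v\|A_v\|_F^2$.
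\end{proof}

\paragraph{Step 2: the determinant of a random core.}
Let $J(x)=\det(\cR_x^\top\cR_x)^{1/2}$, where $x$ collects the $N$ latent vectors of the core.

\begin{lemma}\label{lem:jac}
With probability at least $1-e^{-N}$, $J(x)\ge e^{-C_1k^2}$.
\end{lemma}
\begin{proof}
\emph{The mean.} By Cauchy--Binet, $J$ is the Euclidean norm of the vector of maximal minors of $\cR_x$. These are homogeneous polynomials of degree $\nu$, and we use them to define $J$ for complex $x$. On each complex line, $\log J$ is subharmonic or identically $-\infty$. So for all complex $Y,Y'$,
\begin{equation}\label{eq:sub}
\log J(Y)\le\frac1{2\pi}\int_0^{2\pi}\log J(Y+e^{i\theta}Y')\,d\theta .
\end{equation}
The positive part of $\log J$ is integrable under any Gaussian law, so we may take expectations in \eqref{eq:sub}.

Let $x'$ be an independent copy of $x$, and put $Z=(x+ix')/2$. Then
\[
Z+e^{i\theta}\bar Z=e^{i\theta/2}\bigl(x\cos(\theta/2)+x'\sin(\theta/2)\bigr),
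\]
so \eqref{eq:sub} gives $\E\log J(x)\ge\E\log J(Z)$. Let $\Pi$ be the orthogonal projection onto the tuples $(z_e\otimes\Gamma_e)_{e\in H}$ with $\Gamma_e\in\mathbb C^{b\times b}$. The vector $\Pi Z+e^{i\theta}(I-\Pi)Z$ has the law of $Z$, so \eqref{eq:sub} also gives $\E\log J(Z)\ge\E\log J(\Pi Z)$.

In $\Pi Z$, the matrices $\Gamma_e$ have independent complex Gaussian entries of variance $1/(2k)$. Moreover $\cR_{\Pi Z}=\mathcal G\cR_{x^0}$, where the operator $\mathcal G$ on $\mathbb C^{kN}$ multiplies the block of $e$ on the right by $\Gamma_e$. By Lemma~\ref{lem:point}, $J(\Pi Z)$ is at least $c^\nu$ times the product of the $\nu$ smallest singular values of $\mathcal G$. Hence
\[
J(\Pi Z)\ge c^\nu\,\frac{\prod_{e\in H}|\det\Gamma_e|^k}{(1+\max_e\|\Gamma_e\|)^{kN}} .
\]
By Gram--Schmidt, $(2k)^b|\det\Gamma_e|^2$ is a product of Gamma variables of shapes $j=1,\dots,b$, whose logarithms have means at least $\log j-1$. Therefore $\E\log|\det\Gamma_e|^2\ge\log b!-b-b\log(2k)\ge-Cb$. Also $\E\max_e\|\Gamma_e\|\le C$. Together these give $\E\log J(x)\ge-Ck^2$.

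\emph{The deviation.} We use the Carbery--Wright inequality \cite[Theorem~8]{cw} in the following form. For a nonzero polynomial $p$ of degree at most $d$ in a Gaussian vector,
\[
\Pr\bigl(|p|^{1/d}\le s\,\E|p|^{1/d}\bigr)\le C_0s\qquad(s>0),
\]
where $C_0$ is absolute. Number the latent vectors $x_1,\dots,x_N$, and let $\E_i$ integrate over $x_i$ alone. Each $x_i$ occurs in only $k$ rows of $\cR_x$. So $J^2$ has degree at most $2k$ in $x_i$, and it is a nonzero polynomial in $x_i$ for almost all values of the other vectors.

Put $L=\log J$. Conditionally on the other vectors, Carbery--Wright and Markov's inequality show that $|L/k-\log\E_iJ^{1/k}|$ exceeds $s$ with probability at most $(C_0+1)e^{-s}$. Thus $\E_i\exp(|L-\E_iL|/(Ck))\le2$ for a suitable $C$. The martingale differences of $L$ are $\E[L-\E_iL\mid x_1,\dots,x_i]$. By Jensen's inequality, they satisfy the same exponential bound given the past. Hence $\E\exp((\E L-L)/(Ck))\le2^N$, and
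\[
\Pr(L\le\E L-2CkN)\le2^Ne^{-2N}\le e^{-N}.\qedhere
\]
\end{proof}

\paragraph{Step 3: a short list.}
Every element of $SO(k)$ is $e^A$ with $A$ skew and $\|A\|\le\pi$, and $\|e^A-e^B\|\le\|A-B\|$ for skew $A,B$. A volume argument therefore gives a fixed $\sigma$-net $\mathcal N\subset\mathcal M$, for the distance $\max_v\|R_v-R'_v\|$, with $|\mathcal N|\le(C/\sigma)^\nu$.

Let $\tilde Q$ minimize $\sum_e|\eta_e-R_vR_u^\top\xi_e|^2$ over $R\in\mathcal N$, where the sum runs over the core and the first reserved batches. It is likely that $\sum|\xi_e|^2$ and $\sum|\zeta_e|^2$ are at most $Ck$. Comparing $\tilde Q$ with a net point nearest to $Q$ then gives, over the same pairs,
\begin{equation}\label{eq:fit}
\sum_e|(\tilde Q_v\tilde Q_u^\top-Q_vQ_u^\top)\xi_e|^2\le C_2\sigma^2k .
\end{equation}
Using the core only, define $F:\mathcal M\to\R^{kN}$ by $F(R)=(R_vR_u^\top\xi_e)_e$, and let
\[
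\mathcal L=\{R\in\mathcal N:|F(R)-F(Q)|^2\le C_2\sigma^2k\}.
\]
When \eqref{eq:fit} holds, $\tilde Q\in\mathcal L$.

\begin{lemma}\label{lem:list}
It is likely that $|\mathcal L|\le e^{C_3k^2}$.
\end{lemma}
\begin{proof}
Condition on the $\xi_e$, which fixes $F$ and leaves $Q$ Haar distributed. The derivative of $F$ at $Q$ in the direction $(Q_vA_v)_v$ is $(Q_v(A_v-A_u)x_e)_e$, where $x_e=Q_u^\top\xi_e$. So the Jacobian $JF(Q)$ equals $J(x)$.

For a set $S$ of $\nu$ coordinates, let $F_S$ be the corresponding part of $F$. There are at most $2^{kN}$ such sets, and $JF\le\sum_S|\det dF_S|$. A regular point of $F_S$ in a given fiber is a nondegenerate solution of $(M-1)k^2$ equations of degree at most two in as many unknowns, namely the $\nu$ fiber equations and the orthogonality relations. By B\'ezout's theorem, a fiber has at most $2^{Mk^2}$ such points. A ball of radius $\rho$ in $\R^\nu$ has volume at most $(2\pi e\rho^2/\nu)^{\nu/2}$, and $\nu\ge k^2/4$. So for any ball $B\subset\R^{kN}$ of squared radius $C_2\sigma^2k$, the area formula gives
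\[
\int_{F^{-1}(B)}JF\,d\!\vol\le2^{kN}\,2^{Mk^2}\,(C\sigma^2/k)^{\nu/2}.
\]
On the other hand, $\vol O(k)=2^{k(k-1)/4}\prod_{j=0}^{k-1}\vol(\mathbb S^j)$. Here $\vol(\mathbb S^j)\ge k^{-j/2}$, because the sphere projects onto a unit $j$-ball, which contains a cube of side $k^{-1/2}$. Thus $\vol\mathcal M\ge k^{-\nu/2}$. The powers of $k$ cancel, and
\[
\Pr\bigl(J(x)\ge e^{-C_1k^2},\ F(Q)\in B\mid\xi\bigr)\le e^{Ck^2}\sigma^\nu .
\]
Sum this over the balls centered at $F(R)$, $R\in\mathcal N$. The powers of $\sigma$ cancel, so the expectation of $|\mathcal L|\,\mathbf 1\{J(x)\ge e^{-C_1k^2}\}$ is at most $e^{Ck^2}$. Markov's inequality and Lemma~\ref{lem:jac} finish the proof.
\end{proof}

\paragraph{Step 4: the error is nearly of low rank.}
Condition on $Q$ and the core, which fixes $\mathcal L$, and suppose $|\mathcal L|\le e^{C_3k^2}$. Let the $k\times b$ matrix $\Xi_v$ hold the vectors $\xi_e$ of the first reserved batch of view $v$. It is independent of the conditioning. If $R\in\mathcal L$ and $s_b(R_v-Q_v)>C_4\sigma$, then projecting onto the top $b$ singular directions gives
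\[
\|(R_v-Q_v)\Xi_v\|_F^2\ge C_4^2\sigma^2\chi/k,
\]
where $\chi$ is chi-squared with $b^2$ degrees of freedom. For $R$ to satisfy \eqref{eq:fit} in place of $\tilde Q$, we need $\chi\le\delta b^2$ with $\delta=C_2D^2/C_4^2$. By the Chernoff bound, this has probability at most $(e\delta)^{b^2/2}$. Since $b=k/D$, a large constant $C_4$ makes it at most $e^{-(C_3+1)k^2}$. A union bound over $\mathcal L$ and the views shows that
\begin{equation}\label{eq:low}
s_b(\tilde Q_v-Q_v)\le C_4\sigma\quad\text{for all }v
\end{equation}
is likely.

\paragraph{Step 5: repair.}
Condition on $Q$ and all pairs used so far, assume \eqref{eq:low}, and fix $v\ge2$. The matrix $\Delta=\tilde Q_v^\top Q_v-I$ is normal. If $W$ holds its top $b$ right singular vectors, then $\|\Delta(I-WW^\top)\|\le C_4\sigma$. Computing $\tilde Q_v^\top\eta_e-\xi_e$ on the last two batches gives
\[
Y=\Delta\Xi+E,\qquad Y'=\Delta\Xi'+E',
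\]
with $2b$ and $4b$ columns. It is likely that $\|\Xi\|,\|\Xi'\|\le C$ and $\|E\|,\|E'\|\le C\sigma$.

From $Y$ alone, choose a $k\times2b$ matrix $V$ with orthonormal columns whose range contains that of $Y$. Put $\Pi_\perp=I-VV^\top$. The matrices $W^\top\Xi$ and $V^\top\Xi'$ are Gaussian, of sizes $b\times2b$ and $2b\times4b$, with entries of variance $1/k$. It is likely that both have full row rank and pseudoinverses of norm at most $C$. The identity
\[
0=\Pi_\perp Y=\Pi_\perp\Delta W(W^\top\Xi)+\Pi_\perp\bigl(\Delta(I-WW^\top)\Xi+E\bigr)
\]
then gives $\|\Pi_\perp\Delta W\|\le C\sigma$, and so $\|\Pi_\perp\Delta\|\le C\sigma$. Normality means that $|\Delta y|=|\Delta^\top y|$ for all $y$. Hence $\|\Delta\Pi_\perp\|=\|\Pi_\perp\Delta\|\le C\sigma$. Define $\hat\Delta=Y'(V^\top\Xi')^+V^\top$. Then
\[
\hat\Delta-\Delta=-\Delta\Pi_\perp+(\Delta\Pi_\perp\Xi'+E')(V^\top\Xi')^+V^\top
\]
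has norm at most $C\sigma$. So $\tilde Q_v(I+\hat\Delta)$ is within $C\sigma$ of $Q_v$. A union bound over the views completes the proof. \qed

\subsection{The lower bound (Theorem~\ref{thm:lower})}\label{app:lower}
Let $v$ be a view of least degree $d$, so $d\le2|G|/M$. Set all other frames to $I$ and orient the pairs at $v$ toward $v$. The informative data are then a $k\times d$ matrix $X$ with independent $N(0,1/k)$ entries and $Y=Q_vX+\sigma X'$, where $X'$ is an independent copy of $X$. The estimator yields an estimate of $Q_v$ with error at most $\err$. It suffices to bound the error probability from below when $Q_v$ is Haar distributed.

Generate $Q_v$ as $US$, where $S$ is uniform on a finite subset of $O(k)$ that depends on $X$, and $U$ is Haar and independent of $(X,X',S)$. Then $Q_v$ is Haar and independent of $(X,X')$, as required. We reveal $U$ to the estimator.

(i) Here $d<k$. Let $S$ be either $I$ or a reflection fixing the columns of $X$. The two choices give the same data, and the corresponding frames are at distance $2$. So $\err\ge1$ with probability at least $1/2$.

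(ii) Giving the estimator more pairs only helps it, so take $d=\lfloor(1+\eps)k\rfloor$. By the Marchenko--Pastur theorem \cite{mp}, the empirical spectral law of $XX^\top$ converges in probability to the law with density
\[
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(\sqrt{1+\eps}\pm1)^2 .
\]
Since $\lambda_-\le\eps^2/4$ and $\lambda_+\ge4$, the interval $[\eps^2/2,\eps^2]$ has mass at least $\sqrt3\,\eps/(8\pi)>\eps/20$. Put $j=\lceil\eps k/20\rceil$. With probability tending to one, there is a subspace of dimension $j$ spanned by eigenvectors of $XX^\top$ with eigenvalues at most $\eps^2$. Condition on such an $X$ and on $U$.

Let $\rho=\frac1{20}\min\{1,\sigma/\sqrt\eps\}$. Among the skew matrices supported on this subspace with norm at most $\rho$, take a maximal family with pairwise distances greater than $\rho/2$. By volume, it has at least $2^{\binom j2}$ members. Let $S=e^A$ with $A$ uniform in the family. The power series gives
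\[
\|e^A-e^B-(A-B)\|\le(e^\rho-1)\|A-B\|,
\]
so the possible frames are more than $\rho/4$ apart. An estimate with error below $\rho/8$ therefore determines $A$.

The Kullback--Leibler divergence of the law of $Y$ under the frame $Ue^A$ from its law under the frame $U$ is
\[
\frac k{2\sigma^2}\|(e^A-I)X\|_F^2\le\frac{k\rho^2j\eps^2}{2\sigma^2}\le\frac{\eps kj}{800}\le\frac{j^2}{40}.
\]
This bounds the mutual information between $A$ and $Y$. By Fano's inequality, $A$ is found with probability at most $(j^2/40+\log2)/(\binom j2\log2)$, which is below $1/4$ for large $k$. Hence $\Pr(\err\ge\rho/8)\ge1/2$ for $k\ge k_0(\eps)$. \qed

\end{document}
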